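# Stochastic Block BFGS: What Spectral Bounds on the Metric Can and Cannot Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof for the stochastic block BFGS method of Gower, Goldfarb and Richtárik uses the metric only through bounds $\gamma I\preceq H_t\preceq\Gamma I$. Its complexity is quadratic in the condition number $\kappa$ and in $\chi=\Gamma/\gamma$. We determine the best guarantee that such bounds can give for SVRG with a variable metric, on sums of $n$ smooth strongly convex functions. When $\kappa$ and $\chi$ exceed an absolute constant and the parameters are fixed in advance, reducing the expected error by a factor of four takes

$$\Theta\left(n+\min\{\kappa^2\chi^2,\ n^{1/2}\kappa\chi^{5/4},\ n^{2/3}\kappa\chi\}\right)$$

gradient evaluations in the worst case. For minibatches of size at most $n/2$ we also find the largest safe stepsize up to a constant factor. Beyond it, block BFGS with memory one and a suitable iterate-dependent sketch diverges almost surely on a quadratic in four variables. With square sketches in dimension at least five, and no Lipschitz condition on the Hessians, the complexity formula holds with $\chi=\kappa$ for every invertible sketch, including the Gaussian one.

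## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where $n\ge2$ and the Hessian of each $f_i$ lies between $\lambda I$ and $\Lambda I$. The stochastic block BFGS method [1] takes steps

$$x_{t+1}=x_t-\eta H_tg_t. \tag{1}$$

Here $g_t$ is the SVRG gradient estimate [2], whose full gradient is refreshed every $m$ steps. The metric $H_t$ is built from sketches of subsampled Hessians.

The analysis in [1] first shows that $\gamma I\preceq H_t\preceq\Gamma I$ for some constants $\gamma,\Gamma>0$. From these bounds alone it then deduces linear convergence, under conditions that require

$$\eta<\frac{\gamma\lambda}{2\Gamma^2\Lambda^2},\qquad m\eta\gamma\lambda\ge\frac12. \tag{2}$$

With $\kappa=\Lambda/\lambda$ and $\chi=\Gamma/\gamma$, the resulting complexity is $O((n+\kappa^2\chi^2)\log(1/\epsilon))$.

It is natural to suspect that the squares are an artifact of the proof. If $H_t$ stays fixed during each inner loop, a change of variables turns (1) into ordinary SVRG. A stepsize of order $1/(\Gamma\Lambda)$ is then safe, and the complexity is $O((n+\kappa\chi)\log(1/\epsilon))$. We show that this fails for a changing metric, and we determine how much of the gap can be closed.

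### 1.1 Contributions

All our lower bounds assume that $\kappa$ and $\chi$ exceed an absolute constant. The hard problems depend on the parameters of the method, which are fixed in advance.

**(a) Stepsize threshold.** For minibatch size $s\le n/2$, the largest value of $\eta\Gamma\Lambda$ that is always safe is of order $\min\{1,h_*\}$, where

$$h_*=\max\left\{\frac{s}{\kappa\chi},\ \ \frac{s^{1/2}}{m^{1/2}\chi^{1/4}},\ \ \frac{s^{1/3}}{m^{2/3}}\right\}. \tag{3}$$

For $s=1$ and inner loops as long as those in (2), the stepsize restriction in (2) is therefore sharp up to a constant. Shorter loops permit larger steps.

**(b) Divergence of block BFGS.** The lower bound is attained by the method of [1] itself, on a quadratic in $\mathbb R^4$, with memory one and a single sketch column. The sketch depends on the current iterates, as the theorem in [1] allows. The iterates grow geometrically with probability one, even when the Hessian is exact.

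**(c) Complexity.** After optimizing $\eta$, $m$ and $s$, the term $\kappa^2\chi^2$ can be replaced by

$$\Psi=\min\{\kappa^2\chi^2,\ n^{1/2}\kappa\chi^{5/4},\ n^{2/3}\kappa\chi\} \tag{4}$$

and by nothing of smaller order. The middle term is the smallest when $\chi^{3/2}\le n\le\kappa^2\chi^{3/2}$. For example, let $\kappa=n$ and let $\chi$ be a large constant. Then the answer is $n^{3/2}$, whereas [1] gives $n^2$ and a fixed metric gives $n$.

**(d) Square sketches.** When $d\ge5$ and the sketch has $d$ columns, the objective alone can force the bad metrics. The same bounds then hold with $\chi=\kappa$, for every invertible sketch and every memory size. The hard functions are smooth, but their Hessians vary rapidly.

### 1.2 Background and Related Work

The proof in [1] builds on that of Moritz, Nishihara and Jordan [3], which has the same quadratic dependence. Methods that keep the preconditioner fixed within an inner loop, such as [9, 10], avoid the difficulty. Recently, Zhang, Gao, Ye and Udell [8] also obtained a worse dependence on $\kappa$ than that of plain SVRG. They noted that the usual potential does not extend directly to bounded matrix stepsizes.

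The closest work is by Zhao, Haskell and Tan [4]. For stochastic L-BFGS they state a rate that allows $\eta$ of order $1/(\Gamma\Lambda)$ and $m$ of order $\kappa\chi$. Their proof also uses the metrics only through spectral bounds. However, in passing from (34) to (35) in the arXiv version, it telescopes distances measured in norms that change with the metric. Our Theorem 2 shows that spectral bounds alone cannot repair this step when the metric changes at every iteration. We do not disprove their statement for their particular curvature pairs and their explicit value of $\Gamma$.

The exponent $2/3$ in (4) is familiar from the nonconvex analysis of SVRG [5], and preconditioned versions of that analysis appear in [6, 7]. Sadiev et al. [7] obtain $O((n+\sqrt n\,\kappa\chi)\log(1/\epsilon))$ for a scaled method with the SARAH estimator, which our lower bounds do not cover. To our knowledge, the middle term in (4) and the lower bounds in all three regimes are new.

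We borrow three ideas. One of our variance bounds is from Allen-Zhu [11]. The example turns zero-mean noise into directed motion, as a Brownian ratchet does [12]. In Section 5.1 we prescribe derivatives along the iterates and then interpolate, in the spirit of Cartis, Gould and Toint [13].

## 2 The Method

An outer iteration starts from the *anchor* $x_0=w_k$. For $t=0,\dots,m-1$ it draws a uniformly random set $S_t\subseteq[n]$ of size $s$ and applies (1) with

$$g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(w_k)+\nabla f(w_k),\qquad f_S=\frac1{|S|}\sum_{i\in S}f_i.$$

It then sets $w_{k+1}=x_m$ (Option I), or $w_{k+1}=x_j$ for an independent uniform $j\in[m]$ (Option II). Our results hold for both options.

**Assumption 1.** Each $f_i$ is twice differentiable, and $0\prec\lambda I\preceq\nabla^2f_i(x)\preceq\Lambda I$ for all $x$.

**Assumption 2.** Each $H_t$ is symmetric with $0\prec\gamma I\preceq H_t\preceq\Gamma I$. The sample $S_t$ is independent of the pair formed by $H_t$ and the past.

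Block BFGS chooses a sketch $D\in\mathbb R^{d\times q}$ of rank $q$ and a Hessian sample $T_t$, independently of $S_t$. With $G=\nabla^2f_{T_t}(x_t)$, its update is

$$H\mapsto D(D^TGD)^{-1}D^T+VHV^T,\qquad V=I-D(D^TGD)^{-1}D^TG. \tag{5}$$

With memory $M$, the metric $H_t$ is obtained by applying the last $M$ updates to the identity.

We write $\delta_f(x)=f(x)-\min f$ and use $|\cdot|$ for the Euclidean norm. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants. Define

$$h=\eta\Gamma\Lambda,\qquad r=\eta\gamma\lambda=\frac h{\kappa\chi},\qquad \omega=\frac{mh}{\sqrt\chi}.$$

Stability is governed by the single number

$$Q=\frac{h\chi}{s}\min\{\kappa,\omega,\omega^2\}=\frac1s\min\{h\kappa\chi,\ mh^2\sqrt\chi,\ m^2h^3\}. \tag{6}$$

If $h\le h_*$ then $Q\le h/h_*$, and if $h\ge h_*$ then $Q\ge h/h_*$.

## 3 Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $h\le1$ and $Q\le1/16$, then*

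$$\mathbb E\,\delta_f(w_k)\le\left(1-\tfrac19\min\{1,mr\}\right)^k\delta_f(w_0).$$

*Proof.* Rescale so that $\Lambda=1$, and condition on the history at the start of an inner loop with anchor $w$. Put $p_t=\nabla f(x_t)$, $e_t=g_t-p_t$ and

$$F_t=\mathbb E\,\delta_f(x_t),\qquad A_t=\eta\,\mathbb E[p_t^TH_tp_t],\qquad B_t=h^2\,\mathbb E|e_t|^2 .$$

Given $H_t$ and the past, $e_t$ has mean zero. Convexity, smoothness with $h\le1$, and strong convexity therefore give

$$F_t-A_t\le F_{t+1}\le F_t-\tfrac12A_t+\tfrac12B_t,\qquad A_t\ge2rF_t. \tag{7}$$

The conditional variance of $g_t$ is at most $\frac1{sn}\sum_i|\nabla f_i(x_t)-\nabla f_i(w)|^2$. Hence

$$B_t\le\frac{h^2}{s}\min\Big\{4(F_t+F_0),\ \ 2\big(F_0-F_t+\mathbb E[p_t^T(x_t-w)]\big),\ \ \mathbb E|x_t-w|^2\Big\}. \tag{8}$$

The third bound is the Lipschitz condition. The second, as in [11], follows by averaging the standard inequality

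$$|\nabla f_i(x)-\nabla f_i(w)|^2\le2\big(f_i(w)-f_i(x)-\nabla f_i(x)^T(w-x)\big).$$

The first, as in [2], follows by using this inequality twice with $x$ equal to the minimizer of $f$.

We claim that for every $j\in[m]$,

$$F_j\le\left(1-\tfrac29\min\{1,jr\}\right)F_0. \tag{9}$$

Suppose first that $Q=h\kappa\chi/s$, so that $h^2/s=Qr$. Then (7) and the first bound in (8) give $F_{t+1}\le(1-\frac78r)F_t+\frac18rF_0$. Consequently

$$F_0-F_j\ge\tfrac67\left(1-(1-\tfrac78r)^j\right)F_0\ge\tfrac25\min\{1,jr\}F_0,$$

where we used $(1-x)^j\le1/(1+jx)$ for $x\in[0,1]$.

For the other two cases let $A=\sum_{t<j}A_t$ and $B=\sum_{t<j}B_t$. Split $x_t-w$ into a sum of drifts and a martingale. Cauchy–Schwarz for the first part and orthogonality for the second give, for $t\le j$,

$$\mathbb E|x_t-w|^2\le2mhA+2B.$$

Also $F_0-F_t\le A$ by (7).

If $Q=mh^2\sqrt\chi/s$, comparison with the last term of (6) shows that $mh\ge1$. Since $\sum_{t<j}\mathbb E|p_t|^2\le\chi A/h$, we obtain

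$$\sum_{t<j}\mathbb E[p_t^T(x_t-w)]\le\sqrt{\frac{\chi A}{h}}\sqrt{2m^2h(A+B)}\le\frac{m\sqrt\chi}{2}(3A+B).$$

The second bound in (8) now yields $B\le Q(5A+B)$, so $B\le A/3$.

If $Q=m^2h^3/s$, then $mh^2/s=\sqrt{Qh/s}\le1/4$. The third bound in (8) yields $B\le2QA+B/2$, so again $B\le A/3$.

In both cases (7) gives $F_j\le F_0-A/3$ and $A\ge2rj(F_0-A)$. The latter implies $A\ge\frac23\min\{1,jr\}F_0$, which proves (9).

Finally, $\min\{1,jr\}\ge(j/m)\min\{1,mr\}$, and under either option the mean of $j/m$ is at least $1/2$. ∎

## 4 Divergence

Two limitations are visible without any noise. Take

$$f_i(y,z)=\tfrac12(\Lambda y^2+\lambda z^2)\ \text{ on }\mathbb R^2,\qquad \Lambda=1/\chi,\qquad D=(1,0)^T,\qquad M=1. \tag{10}$$

Then $H_t=\operatorname{diag}(\chi,1)$, and a step multiplies $y$ by $1-h$ and $z$ by $1-r$. Thus the method diverges for $h>2$, and its progress per step can be as small as order $r$. The next theorem shows that the condition on $Q$ is needed as well.

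**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\kappa,\chi\ge C_0$, $1\le s\le n/2$, $m\ge1$ and $0<h\le2$, and suppose that $Q\ge C_0$.*

*Then there are quadratics $f_1,\dots,f_n$ on $\mathbb R^4$, minimized at $0$, and a sketching rule $D=D(x_t,w_k)$, for which block BFGS with $q=M=1$ satisfies Assumptions 1 and 2 with these $\kappa$ and $\chi$. With $\eta=h/(\Gamma\Lambda)$ and Hessian samples of any size:*

1. *For every $w_0\ne0$, almost surely $\liminf_{k\to\infty}k^{-1}\log|w_k|>0$.*
2. *For some $w_0\neq0$, we have $\mathbb E\,\delta_f(w_k)\ge\frac12\delta_f(w_0)$ for all $k$.*

If $mr\ge1/4$ and $\chi\ge16$, then $\omega=mr\kappa\sqrt\chi\ge\kappa$, and so

$$Q=\frac{\eta\Gamma^2\Lambda^2}{s\gamma\lambda}.$$

For such inner loops, Theorems 1 and 2 show that the stepsize bound in (2) can be multiplied by order $s$, as long as $h\le1$, and by no more.

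### 4.1 The Example

Set

$$\tau=\frac{150}{\sqrt\chi},\qquad a=\min\left\{\frac1{25},\ \max\left\{\frac1\omega,\frac4\kappa\right\}\right\},\qquad J=\left\lceil\frac{32}{\omega a}\right\rceil,\qquad \rho=60\tau a.$$

We take $C_0\ge100$, so that $a\ge4/\kappa$. If $\omega\ge25$, then $J\le32$ and $1/a=\min\{\omega,\kappa/4\}$. If $\omega<25$, then $a=1/25$ and $J\le825/\omega$. Using also $Q\le2(mh)^2$, in both cases we get

$$\omega aJ\ge32,\qquad \frac{h}{sa\tau^2J^2}\ge cQ,\qquad \tau\le\tau J\le C(\chi^{-1/2}+Q^{-1/2}). \tag{11}$$

In particular, increasing $C_0$ makes $\tau$ and $\tau J$ as small as we wish.

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $x=(y,z)$. All inner products are real. Choose $\xi_1,\dots,\xi_n$ so that $\lfloor n/2\rfloor$ of them equal $1$, the same number equal $-1$, and any remaining one equals $0$. Define

$$f_i(y,z)=\frac\nu2\left(|y|^2+a|z|^2+\frac{\xi_i}4\,|y+\sqrt a\,z|^2\right),\qquad \nu=\frac{10}\chi. \tag{12}$$

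For an anchor $w=(y_w,z_w)$, put

$$z_*=z_w+y_w/\sqrt a,\qquad X=y+\sqrt a\,(z-z_*).$$

The SVRG gradient at $x$ is then $\nu(p+\xi e)$, where

$$p=(y,az),\qquad e=\tfrac14(X,\sqrt aX),\qquad \xi=\frac1s\sum_{i\in S_t}\xi_i.$$

The distribution of $\xi$ is symmetric.

Choose a unit vector $u\in\mathbb C$ with

$$\langle u,y\rangle\ge|y|/2,\qquad |\langle u,X\rangle|\ge|X|/2. \tag{13}$$

When $y$ and $X$ are nonzero, one can bisect the smaller of the angles between $y$ and $\pm X$. Otherwise at least one condition is vacuous. Our proofs use only (13).

Let $\hat z=z/|z|$, with the conventions $\hat0=1$ and $\arg0=0$. The sketch is

$$D=\big(u,\ (\beta-\mathrm i)\hat z\big),\qquad \beta=\begin{cases}\tau,&|y|\le\rho|z|,\\-13\tau,&|y|>\rho|z|.\end{cases} \tag{14}$$

The mean step points almost along $-D$, and the example works as follows. The term $\mathrm i\hat z$ rotates the flat variable $z$ away from the anchor at little cost in $f$. This creates gradient noise, which excites the steep variable $y$. Once $|y|>\rho|z|$, the sign of $\beta$ flips, and the relaxation of $y$ pushes $z$ outward.

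### 4.2 Proof of Theorem 2

Our potential has one term for each of these effects. Let

$$\mu=\frac h{1280},\qquad \|x\|_*=\max\{|z|,\mu|y|\},\qquad N(x)=\sqrt{|y|^2+\rho^2|z|^2},$$

and for $x\ne0$ define

$$\Phi(x)=\log\|x\|_*+\tau\frac{N(x)}{|x|},\qquad \Phi_w(x)=\Phi(x)+\frac{10\tau}J\sin\big(J(\arg z-\arg z_*)\big).$$

The next two lemmas hold when $C_0$ is large enough. They are proved in Sections 7 and 8.

**Lemma 1.** *Assumptions 1 and 2 hold with $\Lambda=20/\chi$, $\lambda=\Lambda/\kappa$, $\gamma=1/2$ and $\Gamma=\chi/2$. A step from $x\neq0$ leads to $x-\delta D_1-\xi\sigma_0D_2$, where $\delta,\sigma_0,D_1,D_2$ do not depend on $S_t$, and*

$$\frac h{80}\le\frac{\delta}{|y|+\tau a|z|}\le\frac h5,\qquad |\sigma_0|\ge\frac{h|X|}{320},\qquad |D_1-D|,\ |D_2-D|\le\frac\tau4.$$

**Lemma 2.** *Let $\alpha=h\tau^2a/80$. For every anchor $w$ and every $x_t\ne0$, we have $\|x_{t+1}\|_*\ge\|x_t\|_*/3$ and*

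$$\mathbb E[\Phi_w(x_{t+1})\mid\text{past}]\ge\Phi_w(x_t)+\alpha.$$

Sum Lemma 2 over an inner loop and use $|\Phi_w-\Phi|\le10\tau/J$. Under either option,

$$\mathbb E[\Phi(w_{k+1})\mid\text{past}]-\Phi(w_k)\ge\frac{m\alpha}2-\frac{20\tau}J=\frac{15}{16}\tau\omega a-\frac{20\tau}J\ge\frac{10\tau}J. \tag{15}$$

The increments of $\Phi(w_k)$ are bounded uniformly in $k$. This follows from the first claim of Lemma 2 and from $|x_{t+1}|\le|x_t|+h(|x_t|+2|w_k|)$. The strong law for bounded martingale differences now gives $\liminf_k\Phi(w_k)/k\ge10\tau/J$ almost surely. Since $\Phi(x)-\log|x|$ is bounded, the first statement follows.

For the second, take $w_0=(0,1)$. Then $f(x)\ge f(w_0)\|x\|_*^2$ for all $x$. Since $0\le N(x)\le|x|$, inequality (15) gives $\mathbb E\log\|w_k\|_*\ge-\tau$. By Jensen's inequality,

$$\mathbb Ef(w_k)\ge e^{-2\tau}f(w_0)\ge f(w_0)/2.\qquad∎$$

## 5 Complexity

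We charge $k(n+2ms)$ gradient evaluations for $k$ outer iterations, and nothing for forming the metric. Let $W(\epsilon)$ be the least cost of a choice $(h,m,s,k)$ that guarantees

$$\mathbb E\,\delta_f(w_k)\le\epsilon\,\delta_f(w_0)$$

for all problems, starting points and metrics satisfying Assumptions 1 and 2 with given $n,\kappa,\chi$.

**Theorem 3.** *Let $\kappa,\chi\ge C_0$ and $0<\epsilon\le1/4$. With $\Psi$ as in (4),*

$$c\big(n+\Psi\log(1/\epsilon)\big)\le W(\epsilon)\le C(n+\Psi)\log(1/\epsilon).$$

*The lower bound holds even if the guarantee is required only for block BFGS with $q=M=1$ and iterate-dependent sketches, on quadratics with $d\le4$.*

*Proof.* For the upper bound take $s=1$, $m=n$ and $h=h_*/16$. Here $h_*=\kappa\chi/\Psi\le1$, so $mr=n/(16\Psi)$, and Theorem 1 applies.

For the lower bound, suppose that $(h,m,s,k)$ gives the guarantee. Start example (10) with half of $f(w_0)$ in each coordinate. The first coordinate forces $h<2$, so $r\le1/2$. The second forces $\frac12(1-r)^{2mk}\le\epsilon$. Hence

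$$kmr\ge\tfrac18\log(1/\epsilon). \tag{16}$$

If $s\le n/2$, Theorem 2 forces $Q<C_0$, and so $h\le C_0h_*$. This gives

$$mr\le\frac{C_0}{\kappa\chi}\max\left\{\frac{ms}{\kappa\chi},\ \frac{(ms)^{1/2}}{\chi^{1/4}},\ (ms)^{1/3}\right\}\le\frac{C_0(n+ms)}{\Psi}.$$

The last step uses that $n+ms$ is at least each of $ms$, $n^{1/2}(ms)^{1/2}$ and $n^{2/3}(ms)^{1/3}$.

If $s>n/2$, then $mr\le4ms/(n\kappa\chi)\le4ms/\Psi$.

In either case (16) implies $k(n+ms)\ge c\Psi\log(1/\epsilon)$. The cost is also at least $n$, because $k\ge1$. ∎

### 5.1 Square Sketches

If $q=d$, then $V=0$ in (5), and $H_t=\nabla^2f_{T_t}(x_t)^{-1}$ for every invertible sketch and every memory size. We can no longer steer the metric through $D$, but we can do so through the objective. The following lemma is proved in Section 9.

**Lemma 3.** *Let $f_1,\dots,f_n$ be quadratics, let $Z$ be a finite set, and assign a symmetric matrix $G(x)$ to each $x\in Z$. Suppose that all $\nabla^2f_i$ and all $G(x)$ have spectrum in $[2\lambda,\Lambda/2]$. Then there are $C^\infty$ functions $\tilde f_i$ satisfying Assumption 1 such that, at every $x\in Z$,*

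$$\tilde f_i(x)=f_i(x),\qquad\nabla\tilde f_i(x)=\nabla f_i(x),\qquad\nabla^2\tilde f_i(x)=G(x).$$

**Theorem 4.** *Consider block BFGS with $q=d\ge5$, any rule producing invertible sketches, any memory size and any Hessian sample size. Let $\kappa\ge4C_0$ and $0<\epsilon\le1/4$. The least cost of parameters $(\eta,m,s,k)$ that guarantee $\mathbb E\,\delta_f(w_k)\le\epsilon\,\delta_f(w_0)$ under Assumption 1 obeys both bounds of Theorem 3, with*

$$\Psi=\min\{\kappa^4,\ n^{1/2}\kappa^{9/4},\ n^{2/3}\kappa^2\}.$$

*Proof.* The upper bound follows from $\Lambda^{-1}I\preceq H_t\preceq\lambda^{-1}I$.

For the lower bound, fix $(\eta,m,s,k)$. We use the examples from the proof of Theorem 3, with both condition numbers equal to $\kappa/4$, with $h=\eta\kappa/4$, and with metrics built from exact Hessians. Rescale the functions and the metrics so that $\nabla^2f_i$ and $H_t^{-1}$ have spectrum in $[2\lambda,\Lambda/2]$. The stepsize $\eta$ then produces the same iterates as before.

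Suppose the metric is a function $H(x)$ of the current point alone, on the finite set of points reachable in $k$ outer iterations. Apply Lemma 3 on this set with $G(x)=H(x)^{-1}$, and include the origin in $Z$ so that the minimizer and the minimum are preserved. Block BFGS with square sketches then reproduces the iterates and their errors. Unused coordinates can be kept at zero.

In example (10) the metric is constant, so this applies directly. In example (12), which is needed only for $s\le n/2$, the metric also depends on the anchor. We remove this dependence with a fifth coordinate $x'$.

Add $\frac12c_i(x')^2$ to $f_i$, where $c_1=3\lambda$ and $c_i=2\lambda$ for $i>1$. Every minibatch average $c_S$ differs from the full average $\bar c$. The fifth component of the SVRG gradient is

$$\bar cx'+(c_S-\bar c)(x'-w').$$

Call $(x,w)$ *regular* if $x'\notin\{0,w'\}$ and this component is nonzero for every $S$.

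We grow a tree of distinct points from a root $w_0$ with $w_0'\ne0$. The root is labelled by itself. Every other point is labelled by an anchor with which it forms a regular pair. We process the points one at a time, level by level.

To a point $x$ with label $w$, assign the block diagonal metric formed by the four-dimensional metric for $(x,w)$ and a scalar $b\in[2/\Lambda,1/(2\lambda)]$. The children of $x$ are of two kinds:

- the outcomes of a step with anchor $w$, labelled $w$, with coinciding outcomes merged;
- the outcome of the first step of an inner loop started at $x$, labelled $x$.

The root has only a child of the second kind.

The fifth coordinate of each child is a nonconstant affine function of $b$. Children of different kinds have different slopes, since $(c_S-\bar c)(x'-w')\ne0$. Hence all but finitely many $b$ make the children regular, distinct from all earlier points, and distinct when their kinds differ. Choose such a $b$, and continue to depth $km$.

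Every iterate of the first $k$ outer iterations lies in this tree, and for $t\ge1$ the label of $x_t$ is its current anchor. For $t=0$ we have $X=0$, so the vector $u$ already assigned to $x_0$ still satisfies (13). Thus the proof of Theorem 2 applies to the first four coordinates. If $w_0'$ is small enough, it gives $\mathbb E\,\delta_f(w_k)>\frac14\delta_f(w_0)$.

Both examples are therefore available, and the proof of Theorem 3 gives the lower bound. ∎

## 6 Extensions

Theorem 2 extends to any block size $q$ in dimension $q+3$. Append $q-1$ decoupled coordinates of curvature $\nu$, and include their unit vectors in the sketch.

Our lower bounds take $\gamma$ and $\Gamma$ to be bounds that hold along the run. They do not show that the a priori estimate of $\Gamma$ in [1], which is exponential in $M$, is attained. They also leave open the range in which $\chi$ is close to $1$.

Finally, we have not proved a lower bound for the Gaussian, previous-direction or self-conditioning sketches of [1] when $q<d$. These may admit better guarantees. Theorem 3 shows that any proof of such a guarantee must use a property of the sketch beyond its rank and the resulting spectral bounds.

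## 7 Proof of Lemma 1

Since $|y+\sqrt az|^2\le2(|y|^2+a|z|^2)$, we have $f/2\le f_i\le3f/2$. The Hessians therefore have spectrum in $[\nu a/2,3\nu/2]$. Assumption 1 follows from $\Lambda=2\nu$ and $a\ge4/\kappa$.

Let $G$ be any subsampled Hessian. For small $\tau$ we have $|D|^2\le9/4$ and $\nu/2\le D^TGD\le2\nu$. Thus the matrix $V$ in (5) satisfies $\|V\|\le1+\frac94\cdot3\le8$. With $M=1$, the BFGS formula and its inverse read

$$H=\frac{DD^T}{D^TGD}+VV^T,\qquad H^{-1}=I-\frac{DD^T}{|D|^2}+\frac{GDD^TG}{D^TGD}.$$

For $\chi\ge1280$ these give

$$\|H\|\le\frac9{2\nu}+64\le\frac\chi2,\qquad \|H^{-1}\|\le1+\Lambda\le2.$$

This proves Assumption 2.

Now $\eta=h/10$, and

$$\eta\nu H=bh\,DD^T+P,\qquad b\in\left[\tfrac1{20},\tfrac15\right],\qquad \|P\|\le\frac{64h}\chi.$$

We have $D^Tp=\langle u,y\rangle+\beta a|z|$. When $\beta=-13\tau$, we know that $\tau a|z|<|y|/60$, so $D^Tp\ge17|y|/60$. Thus in both cases of (14),

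$$\tfrac14(|y|+\tau a|z|)\le D^Tp\le|y|+\tau a|z|,\qquad |p|\le\frac4\tau D^Tp.$$

By (13) and $\sqrt a\le1/5$,

$$|D^Te|\ge\frac{|X|}4\left(\frac12-\sqrt a\,|\beta-\mathrm i|\right)\ge\frac{|X|}{16},\qquad |e|\le8|D^Te|.$$

Set

$$\delta=bhD^Tp,\qquad \sigma_0=bhD^Te,\qquad D_1=D+\frac{Pp}\delta,\qquad D_2=D+\frac{Pe}{\sigma_0},$$

with $D_2=D$ if $X=0$. The step has the required form, and the bounds on $\delta$ and $\sigma_0$ follow. Finally, since $\chi\tau^2=22500$,

$$|D_1-D|\le\frac{5120}{\chi\tau}\le\frac\tau4,\qquad |D_2-D|\le\frac{10240}\chi\le\frac\tau4.\qquad∎$$

## 8 Proof of Lemma 2

Write $x=x_t$. By scaling $x$, $w$ and the step together, we may assume that $\|x\|_*=1$. Condition on the past and on $T_t$, and for now also on $|\xi|$. Put $\sigma=|\xi\sigma_0|$. By symmetry, the next iterate is equally likely to be

$$x^\pm=(y^\pm,z^\pm)=x+v^\pm,\qquad v^\pm=-\delta D_1\mp\sigma D_2.$$

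With $\ell^\pm=\delta\pm\sigma$ and $\ell=\ell^+$, Lemma 1 gives

$$|v^\pm+\ell^\pm D|\le\tau\ell/4. \tag{17}$$

We estimate

$$\Delta=\tfrac12\big(\Phi_w(x^+)+\Phi_w(x^-)\big)-\Phi_w(x).$$

Call the step *long* if $\ell\ge\ell_0$ and *short* otherwise. The absolute constant $\ell_0\le1/4$ is chosen below, before $C_0$.

**Long steps.** Since $|y|\le1/\mu$, Lemma 1 gives $\delta\le C$. Hence $\ell\le2\delta+|\ell^\pm|\le C(1+|\ell^\pm|)$, and (17) gives

$$z^\pm=\hat z\,(|z|+\mathrm i\ell^\pm)+O\big(\tau(1+|\ell^\pm|)\big),\qquad y^\pm=y-\ell^\pm u+O\big(\tau(1+|\ell^\pm|)\big).$$

The terms of $\Phi_w$ other than the logarithm are $O(\tau)$.

If $|z|=1$, then $\|x^\pm\|_*\ge(1-C\tau)\sqrt{1+(\ell^\pm)^2}$. Therefore $\Delta\ge\frac14\log(1+\ell^2)-C\tau$.

If $|z|<1$, then $\mu|y|=1$ and $\ell\ge\delta\ge h/(80\mu)=16$. As $\mu\le1$,

$$\|x^\pm\|_*\ge\max\{|\ell^\pm|,1-|\ell^\pm|\}-C\tau(1+|\ell^\pm|)\ge\tfrac13\max\{1,|\ell^\pm|\}.$$

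Therefore $\Delta\ge\frac12\log(16/9)-C\tau$.

These estimates did not use $\ell\ge\ell_0$, so $\|x^\pm\|_*\ge1/3$ for every step. This is the first claim of the lemma. For small $\tau$ they also give

$$\Delta\ge\ell_0^2/8\quad\text{for long steps.} \tag{18}$$

**Short steps.** Here $|z|=1$, by the preceding paragraph, and $|v^\pm|\le2\ell\le1/2$. Let $\tilde\Phi$ be $\Phi_w$ with $\log\|x\|_*$ replaced by $\log|z|$. Then $\tilde\Phi\le\Phi_w$, with equality at $x$. We expand its three terms.

First, put $\zeta^\pm=(z^\pm-z)/z$. By (17), $\zeta^\pm=\mathrm i\ell^\pm+O(\tau\ell)$, so

$$\log|1+\zeta^\pm|=\operatorname{Re}\zeta^\pm+\tfrac12(\ell^\pm)^2+O(\tau\ell^2+\ell^3).$$

The two quadratic terms average to at least $\ell^2/4$.

Second, let $\phi(x)=N(x)/|x|$ and

$$\mathcal B(v)=N(x+v)-N(x)-\nabla N(x)^Tv.$$

Since $N$ is a norm, $\mathcal B\ge0$. We have $N(x)\le|x|$, $|\nabla N|\le1$ and $|x|\ge1$. Expanding only the factor $1/|x+v|$ therefore gives

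$$\phi(x+v)=\phi(x)+\nabla\phi(x)^Tv+\frac{\mathcal B(v)}{|x+v|}+O(|v|^2).$$

Moreover $|\nabla\phi(x)|\le1$, because $|x|\nabla\phi(x)$ is the projection of $\nabla N(x)$ orthogonally to $x$.

Third, the sine term is smooth for $z\neq0$, since $J$ is an integer. Its Hessian is $O(\tau J)$ on $|z|\ge1/2$.

Adding the three expansions,

$$\Delta\ge-\delta\,\nabla\tilde\Phi(x)^TD_1+\frac{\tau\mathcal B(v^+)}{2|x^+|}+\ell^2\left(\tfrac14-C\ell_0-C\tau J\right).$$

Choose $\ell_0$ so that $C\ell_0\le1/8$. For large $C_0$, the last term is then nonnegative.

Let $\theta\in(-\pi,\pi]$ equal $\arg z-\arg z_*$ modulo $2\pi$. In the direction $-D$, the derivatives of $\log|z|$ and $\arg z$ are $-\beta$ and $1$, and the derivative of $\phi$ is at least $-3/2$. Since $|\nabla\tilde\Phi(x)|\le1+11\tau\le2$, replacing $D$ by $D_1$ costs at most $\tau/2$. Hence

$$\Delta\ge\delta\big(-\beta-2\tau+10\tau\cos J\theta\big)+\frac{\tau\mathcal B(v^+)}{2|x^+|}\quad\text{for short steps.} \tag{19}$$

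**States where the drift suffices.** Suppose that $|y|>\rho|z|$ or $|\theta|\le1/J$. In the first case $\beta=-13\tau$. In the second, $\cos J\theta\ge1/2$ and $\beta\le\tau$. Either way the bracket in (19) is at least $\tau$, so short steps have $\Delta\ge\tau\delta\ge\alpha$. Long steps also have $\Delta\ge\alpha$, by (18) and $\alpha\le C/\chi$. This proves the lemma in these states.

**States where the noise is needed.** Suppose now that $|y|\le\rho|z|$ and $|\theta|>1/J$. Then $|z|=1$ and $\delta\le Ch\tau a$. By (18) and (19),

$$\Delta\ge-C\alpha\quad\text{for every value of }|\xi|. \tag{20}$$

The angle condition gives $|z-z_*|\ge\sin(1/J)\ge1/(2J)$. Since $\tau J$ is small,

$$|X|\ge\frac{\sqrt a}{2J}-60\tau a\ge\frac{\sqrt a}{4J}.$$

Because $s\le n/2$,

$$\mathbb E\xi^2=\frac{n-s}{s(n-1)}\cdot\frac{2\lfloor n/2\rfloor}n\ge\frac1{3s}.$$

By Hoeffding's comparison theorem [14, Theorem 4], the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb E\xi^4\le3/s^2$. The Paley–Zygmund inequality now shows that the event $\mathcal E=\{\xi^2\ge1/(6s)\}$ has probability at least $1/108$. On $\mathcal E$, Lemma 1 and (11) give

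$$\ell^2\ge\sigma^2\ge\frac{c\,h^2a}{sJ^2}\ge c\,Qh\tau^2a^2. \tag{21}$$

It remains to bound $\mathcal B(v^+)$ from below. Write $N(x)=|Rx|$ with $R(y,z)=(y,\rho z)$, and let $\Pi$ be the projection orthogonal to $Rx$. Then

$$\mathcal B(v)=|R(x+v)|-\frac{\langle Rx,R(x+v)\rangle}{|Rx|}\ge\frac{|\Pi Rv|^2}{2|R(x+v)|}.$$

By (17), $Rv^+=-\ell(u,0)+O(\tau\ell)$. Since $|y|\le\rho$, we have $|\Pi(u,0)|\ge1/\sqrt2$. Thus $|\Pi Rv^+|\ge\ell/2$, while $|Rx^+|\le2(\rho+\ell)$. Using (21), $h\le2$ and $Q\ge1$, we find that on $\mathcal E$,

$$\mathcal B(v^+)\ge\frac{\ell^2}{16(\rho+\ell)}\ge c\,\tau a\min\{Qh,\sqrt{Qh}\}\ge c\sqrt Q\,h\tau a.$$

For a short step $|x^+|\le C$, so on $\mathcal E$ inequality (19) gives $\Delta\ge(c\sqrt Q-C)\alpha$. For a long step, (18) gives $\Delta\ge c\chi\alpha$. Averaging over $|\xi|$ and using (20) outside $\mathcal E$,

$$\mathbb E\Delta\ge\big(c\min\{\sqrt Q,\chi\}-C\big)\alpha.$$

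This is at least $\alpha$ when $C_0$ is large. ∎

## 9 Proof of Lemma 3

Take disjoint closed balls of radius $\varepsilon$ around the points of $Z$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $L\ge1$ put

$$\varphi(v)=\psi\big(L^{-1}\log(|v|/\varepsilon)\big),\qquad \varphi(0)=1.$$

This function is smooth, equals $1$ near $0$, and vanishes for $|v|\ge\varepsilon$. It satisfies $|\nabla\varphi|\le C/(L|v|)$ and $\|\nabla^2\varphi\|\le C/(L|v|^2)$.

In the ball around $x\in Z$ define

$$\tilde f_i(x+v)=f_i(x+v)+\tfrac12\varphi(v)\,v^T\big(G(x)-\nabla^2f_i\big)v,$$

and let $\tilde f_i=f_i$ outside the balls. The value, gradient and Hessian at $x$ are as required. Throughout the ball,

$$\nabla^2\tilde f_i=(1-\varphi)\nabla^2f_i+\varphi\,G(x)+O(\Lambda/L).$$

The convex combination has spectrum in $[2\lambda,\Lambda/2]$. Taking $L\ge C\kappa$ therefore gives Assumption 1. ∎
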